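\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Pl}{P_{\mathrm{loss}}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Asymptotically exact bounds for the loss probability]
{Asymptotically exact bounds for the loss probability in large $GI/GI/m/n$ queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each of the interarrival and service time distributions of a $GI/GI/m/n$ queueing system is known only through its first two moments and a bound on its Kolmogorov distance from a reference distribution with these moments. Let $\overline P(n)$ be the supremum of the loss probabilities compatible with this information. For every fixed number of servers $m$ and every fixed load $\rho$, we find explicitly the limit of $n^k[\overline P(n)-(1-1/\rho)^+]$ as $n\to\infty$. Here $k=\lfloor m(1-\rho)\rfloor+1$ for $\rho<1$ and $k=1$ for $\rho\geq1$. The limit is positive if both variances and both Kolmogorov radii are positive, and the case where only the moments are known is included. The proof rests on asymptotic formulas that are uniform in the distributions. For $\rho<1$, interarrival times of finite variance and a regularly varying service time tail of index less than $-1$, these formulas also give the exact asymptotics of the loss probability, for any $m$ and including integer $m\rho$.
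\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

Measurements of a queueing system seldom determine its input distributions. Typically they provide a mean, a variance and a confidence band for the distribution function. The question is then how large the loss probability can be among all systems that agree with these data.

Abramov \cite{Ab} studied this question for systems with many waiting places, combining two given moments with a constraint in Kolmogorov's metric $\mathcal K(G,F)=\sup_x|G(x)-F(x)|$. His main examples are the underloaded $GI/M/1/n$ system and an overloaded $M/GI/1$ buffer model. In these systems the loss probability approaches its limit geometrically. The rate is the root of a functional equation, for which sharp two-moment bounds were found by Rolski \cite{Ro}. This approach needs one of the two distributions to be exactly exponential.

Most other work on two-moment bounds concerns waiting times with an unlimited buffer. It begins with Kingman \cite{Ki} and includes the extremal distributions of Whitt \cite{W84} and, under bounded supports, the extremal decay rates of Chen and Whitt \cite{CW}. The sharp bound for the mean wait in the $GI/GI/1$ queue is still unknown; see van Leeuwaarden \cite{vL}, who also reviews Daley's idea of placing variance in rare, very long service times. For finite buffers, Miyazawa and Shanthikumar \cite{MS} proved convex order comparisons for single-server systems with Poisson arrivals or exponential services. At critical load, loss probabilities of order $1/n$ for fixed distributions appear in \cite{Ab2} and \cite{W04}.

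In this paper we solve the worst-case problem, to leading order in $n$, with both distributions general and any number of servers. Let $F$ be the distribution function of a positive random variable with mean 1 and variance $c^2<\infty$, and let $0\leq\epsilon\leq1$. Denote by $\mathcal G(F,\epsilon)$ the class of distribution functions $G$ of positive random variables with mean 1, variance $c^2$ and $\mathcal K(G,F)\leq\epsilon$. Put
\begin{multline}\label{v}
\fv(F,\epsilon)=2\min_{y\geq0}\bigg[\int_0^y(y-x)\min\{F(x),\epsilon\}\dd x\\
+\int_y^\infty(x-y)\min\{1-F(x),\epsilon\}\dd x\bigg].
\end{multline}
We will see that $\fv$ is the part of the variance that can be moved to infinity without leaving the class. For $\epsilon=1$ only the moments are prescribed, and $\fv=c^2$.

The system has $m$ servers and $n$ waiting places. A service time $S$ has mean 1, an interarrival time $\tau$ has mean $1/\lambda$, and $\rho=\lambda/m$. Let $\overline P(n)$ and $\underline P(n)$ be the supremum and infimum of the loss probability $\Pl(n)$ when the distribution of $\lambda\tau$ ranges over $\mathcal G(F_A,\epsilon_A)$ and that of $S$ over $\mathcal G(F_B,\epsilon_B)$. Write $c_A^2,\fv_A$ and $c_B^2,\fv_B$ for the parameters of these classes. For $\rho<1$ put
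\begin{equation}\label{k}
k=\lfloor m-\lambda\rfloor+1,\qquad \delta=\lambda-m+k\in(0,1].
\end{equation}
Thus $k$ is the least number of servers whose removal overloads the system, and $\delta$ is the resulting excess input rate. Our main result, Theorem \ref{main}, states that for fixed $m$ and $\lambda$, as $n\to\infty$,
\begin{equation}\label{result}
\overline P(n)=\begin{cases}
\dfrac{\delta}{\lambda\,k!}\left(\dfrac{\lambda\delta\,\fv_B}{4n}\right)^k+o(n^{-k}),&\rho<1,\\[3mm]
\dfrac{c_A^2+c_B^2}{2n}+o(n^{-1}),&\rho=1,\\[3mm]
1-\dfrac1\rho+\dfrac{\fv_A}{4\rho^2n}+o(n^{-1}),&\rho>1.
\end{cases}
\end{equation}
For $\rho=1$ we also find $\lim n\underline P(n)$. In the two examples from \cite{Ab} mentioned above, the relevant one of $\fv_A,\fv_B$ is zero, which is what makes geometric bounds possible there.

For $\rho\neq1$ the worst distributions depend on $n$, so asymptotics for fixed distributions do not give \eqref{result}. The main step is a uniform approximation of $\Pl(n)$, for $\rho<1$, by
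\begin{equation}\label{Pi}
\Pi(n)=\frac{\delta}{\lambda\,k!}\Big(\lambda\,\E(S-n/\delta)^+\Big)^k.
\end{equation}
It also yields $\Pl(n)\sim\Pi(n)$ when $\E\tau^2<\infty$ and the tail of $S$ is regularly varying with index less than $-1$ (Corollary \ref{rv}).

Single-server results of this last kind are known \cite{Je}. The role of $k$ long services in multiserver queues was conjectured by Whitt \cite{W00} for the waiting time with an unlimited buffer. Foss and Korshunov found exact asymptotics for two servers \cite{FK1}, and established the principle of $k$ big jumps for any $m$ and non-integer $\lambda$ \cite{FK2}. Blanchet and Murthy \cite{BM} treated $m=2$, $\lambda=1$. The formula closest to \eqref{Pi} is the loss rate obtained by Jelenkovi\'c and Mom\v{c}ilovi\'c \cite{JM} for a fluid buffer with independent heavy-tailed on--off sources. In our system the servers depend on each other through the queue, and no regularity of the tail is available. To our knowledge, neither \eqref{result} nor the multiserver case of Corollary \ref{rv} has appeared before.

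Section \ref{sec2} solves two extremal problems in the class $\mathcal G(F,\epsilon)$. Section \ref{sec3} proves the uniform approximations in the three load regimes. Section \ref{sec4} combines these into the main theorem, and Section \ref{sec5} applies it to perturbations of the $M/M/m/n$ system.

\section{Tails of distribution functions of the class $\mathcal G(F,\epsilon)$}\label{sec2}

In this section $\zeta$ has distribution function $G$, suprema and infima are over $G\in\mathcal G(F,\epsilon)$, and $\fv=\fv(F,\epsilon)$. For $\epsilon=1$, the first statement below follows from Scarf's bound \cite{Sc}.

\begin{lem}\label{ball}
As $x\to\infty$,
\begin{equation}\label{ball1}
\sup x\,\E(\zeta-x)^+\to\fv/4,
\end{equation}
\begin{equation}\label{ball2}
\begin{gathered}
\inf\E\min\{(\zeta-1)^2,x\}\to c^2-\fv,\\
\inf\E\min\{(\zeta-1)^2,2x|\zeta-1|\}\to c^2-\fv.
\end{gathered}
\end{equation}
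\end{lem}

\begin{proof}
For $\epsilon=0$ we have $\fv=0$, and dominated convergence applies. Let $\epsilon>0$. The bracket in \eqref{v} is convex in $y$, with derivative
$$\int_0^y\min\{F,\epsilon\}\dd u-\int_y^\infty\min\{1-F,\epsilon\}\dd u.$$
This derivative vanishes at some $y>0$. For that $y$ define
$$F_*(u)=(F(u)-\epsilon)^+\quad(u<y),\qquad F_*(u)=\min\{F(u)+\epsilon,1\}\quad(u\geq y).$$
Then $F_*$ is the distribution function of a positive random variable with mean 1, and $F_*(b)=1$ for some finite $b\geq y$.

Let $G$ be any distribution function on $[0,\infty)$ with mean 1 and $\mathcal K(G,F)\leq\epsilon$. Then $G\geq F_*$ to the left of $y$ and $G\leq F_*$ to the right. Since $\int(F_*-G)\dd u=0$, the usual single-crossing argument gives
\begin{equation}\label{cross}
\operatorname{Var}G-\operatorname{Var}F_*=2\int_0^\infty(u-y)(F_*-G)\dd u=2\int_0^\infty|u-y|\,|F_*-G|\dd u.
\end{equation}
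Taking $G=F$ shows that $\operatorname{Var}F_*=c^2-\fv$. For $G\in\mathcal G(F,\epsilon)$ it follows that
$$\fv\geq2\int_b^\infty(u-b)(1-G)\dd u=\E[(\zeta-b)^+]^2\geq4(x-b)\E(\zeta-x)^+,\qquad x>b.$$
This is the upper bound in \eqref{ball1}.

For large $z$, let $D_z$ be the distribution on $\{1/2,z\}$ with mean 1. It has variance $(z-1)/2$ and mass $1/(2z-1)$ at $z$. Choose $\theta$ so that $H_z=(1-\theta)F_*+\theta D_z$ has variance $c^2$. Then $z\theta\to2\fv$ and $\mathcal K(H_z,F)\leq\epsilon+\theta$. Therefore
\begin{equation}\label{Gz}
G_z=\frac{\epsilon H_z+\theta F}{\epsilon+\theta}
\end{equation}
belongs to $\mathcal G(F,\epsilon)$, and its mass at $z$ is at least $(\fv+o(1))/z^2$. The choice $z=2x$ completes the proof of \eqref{ball1}.

For $x\geq1$ the first expectation in \eqref{ball2} does not exceed the second. Under $G_z$ with $z=x^2$, the second is at most $\operatorname{Var}F_*+2x\theta+\theta c^2/\epsilon$, which tends to $c^2-\fv$. Conversely, every sequence in the class has a weakly convergent subsequence. Its limit has mean 1 by uniform integrability and lies within distance $\epsilon$ of $F$. By \eqref{cross} its variance is at least $c^2-\fv$. Fatou's lemma now gives the lower bound for the first expectation.
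\end{proof}

\section{Uniform asymptotic bounds for large $GI/GI/m/n$ systems}\label{sec3}

\subsection{Notation and preliminary estimates}

Interarrival and service times are positive. Arrivals form a stationary renewal process on the line, and the system opens empty at time 0. Service is in order of arrival, and a completion precedes a simultaneous arrival.

Let $X(u,v]$, $Y(u,v]$ and $L(u,v]$ count the arrivals, service starts and losses in $(u,v]$. Let $Q(t)$ be the number of waiting customers and $I(t)$ the number of idle servers, both right-continuous. Before time 0 there are no starts, losses or waiting customers. For $0\leq u\leq v$,
\begin{equation}\label{bal}
Q(v)-Q(u)=X(u,v]-Y(u,v]-L(u,v],
\end{equation}
and $Q=n$ at every loss epoch. We define
$$\Pl(n)=\limsup_{t\to\infty}\frac{\E L(0,t]}{\lambda t}.$$
All our bounds hold equally for the lower limit, so no ergodicity assumption is needed.

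The $j$th service, called job $j$, occupies a server during $[T_j,T_j+S_j)$. Let $B$ be the distribution function of $S$. Let $\mathcal F_j$ be generated by the entire arrival process and $S_1,\dots,S_j$. Then $T_{j+1}$ is $\mathcal F_j$-measurable, so $Y(0,s]$ is a stopping time for every $s$. Hence the durations of the jobs started after $s$ are independent copies of $S$, independent of the arrival process and of the jobs started by time $s$.

Throughout the section we assume
\begin{equation}\label{mom}
\E\tau^2\leq M,\qquad \E S^p\leq M,\qquad p>1,
\end{equation}
and put $q=\min\{p,2\}$. Constants $C$, the symbols $O$ and $o$, and the meaning of ``large $n$'' may depend on $m,\lambda,p,M$ and on parameters called fixed. They do not depend on the distributions or on time.

\begin{lem}\label{arr}
Fix $0<\lambda_-<\lambda<\lambda_+$. For all $t$, $z\geq0$ and $x\geq1$,
\begin{gather}
\E\big(X(t,t+z]-\lambda_+z-x\big)^+\leq C\mathrm e^{-x/C},\label{arr1}\\
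\Prob\Big\{\sup_{z\geq0}\big(\lambda_-z-X(t-z,t]\big)\geq x\Big\}\leq C/x.\label{arr2}
\end{gather}
Inequality \eqref{arr2} also holds with $X(t,t+z]$ in place of $X(t-z,t]$.
\end{lem}

\begin{proof}
Since $\E\mathrm e^{-\theta\tau}\leq\exp(-\theta/\lambda+\theta^2M/2)$ for $\theta\geq0$, independent copies of $\tau$ satisfy
\begin{equation}\label{subg}
\Prob\{\tau_1+\dots+\tau_l\leq l/\lambda-y\}\leq\exp\big(-y^2/(2lM)\big),\qquad y\geq0.
\end{equation}
Hence $\Prob\{X(t,t+z]>l\}\leq\mathrm e^{-l/C}$ for integers $l\geq\lambda_+z$, which gives \eqref{arr1}.

Looking back from $t$, let $\tau_0$ be the time since the last arrival and let $\tau_1,\tau_2,\dots$ be the preceding interarrival times. These variables are independent, and
\begin{equation}\label{age}
\Prob\{\tau_0>x\}=\lambda\E(\tau-x)^+\leq C/x.
\end{equation}
Moreover,
\begin{equation}\label{walk}
\sup_{z\geq0}\big(\lambda_-z-X(t-z,t]\big)\leq\lambda_-\tau_0+W,\qquad W=\max_{l\geq0}\sum_{i=1}^l(\lambda_-\tau_i-1).
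\end{equation}
By Kingman's inequality \cite{Ki}, the maximum of a random walk whose steps have mean $-\mu<0$ and variance $\sigma^2$ has mean at most $\sigma^2/(2\mu)$. Thus $\E W\leq C$, and \eqref{arr2} follows. The forward version is symmetric.
\end{proof}

\begin{lem}\label{long}
For every bounded interval $\Delta$ and every $i\geq0$,
\begin{equation}\label{starts}
\E\big[\#\{j>i:T_j\in\Delta\}\mid\mathcal F_i\big]\leq C(1+|\Delta|).
\end{equation}
Fix $r$, and let $b_1,\dots,b_r\geq1$. Given $\mathcal F_0$, the probability that $\Delta$ meets the service intervals of $r$ distinct jobs, of durations exceeding $b_1,\dots,b_r$ respectively, is at most
$$C\prod_{l=1}^r(|\Delta|+b_l)\,b_l^{-p}.$$
\end{lem}

\begin{proof}
The jobs started in $[u,u+1]$ satisfy $\sum\min\{S_j,1\}\leq2m$, because this work is done during $[u,u+2]$. With $K=(2M)^{1/(p-1)}\geq1$ we have
$$\E\min\{S,1\}\geq\E\min\{S,K\}/K\geq1/(2K).$$
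Since $T_j$ is $\mathcal F_{j-1}$-measurable and $S_j$ is independent of $\mathcal F_{j-1}$, \eqref{starts} follows.

A job of duration $y$ meets $\Delta$ only if it starts in a certain interval of length $|\Delta|+y$. So, given $\mathcal F_i$, the mean number of jobs $j>i$ that meet $\Delta$ and are longer than $b\geq1$ is at most
$$C\,\E[1+|\Delta|+S;\,S>b]\leq C(|\Delta|+b)b^{-p}.$$
For each of the $r!$ orders of the thresholds, sum over $j_1<\dots<j_r$ and apply this bound successively to $j_r,\dots,j_1$.
\end{proof}

For $x\geq3$, let $J_x(t)$ be the number of jobs in service at time $t$ whose duration exceeds $x/\log x$. Call an interval $\Delta\subset[0,\infty)$ \emph{$(x,\eta)$-regular} if for all $u\leq v$ in $\Delta$
\begin{gather}
X(u,v]\leq\lambda(v-u)+\eta x,\label{R1}\\
\bigg|Y(u,v]-\int_u^v\big(m-I(t)-J_x(t)\big)\dd t\bigg|\leq\eta x.\label{R2}
\end{gather}
If $\Delta$ is regular and $Q>0$ throughout $[u,v]\subset\Delta$, then \eqref{bal} gives
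\begin{equation}\label{rise}
Q(v)-Q(u)\leq\int_u^v\big(\lambda-m+J_x(t)\big)\dd t+2\eta x.
\end{equation}

\begin{lem}\label{reg}
Fix $\eta>0$, $K_0>0$ and $\kappa\in[1,q)$. For every fixed $K$, a given interval $\Delta$ with $|\Delta|\leq K_0x^\kappa$ fails to be $(x,\eta)$-regular with probability $O(x^{-K})$, uniformly in $n$. For \eqref{R2} this bound also holds conditionally on $\mathcal F_0$.
\end{lem}

\begin{proof}
Take $x$ large. Let $s$ be the left endpoint of $\Delta$, and put $N=\lceil(m+\lambda)|\Delta|+2\eta x\rceil=O(x^\kappa)$.

Consider the $N$ interarrival times following the first arrival after $s$. By \eqref{subg}, outside an event of probability at most $N^2\exp(-x^{2-\kappa}/C)$, any $l$ consecutive ones have sum at least $(l-\eta x/2)/\lambda$. They then extend beyond $\Delta$, and \eqref{R1} follows.

Put $b=x/\log x$ and $S_j'=S_j\one\{S_j\leq b\}$, and consider the first $N$ jobs started after $s$. We use Bennett's inequality \cite{Be} in the following form. A sum of independent centered variables, bounded in modulus by $b$ and with total variance at most $\sigma^2$, exceeds $y$ in modulus with probability at most $2(\mathrm e\sigma^2/(by))^{y/b}$. Take $\sigma^2=NMb^{2-q}$ and $y=\eta x/4$. The bound is at most
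$$2\big(Cx^{\kappa-q}\log x\big)^{(\eta/4)\log x},$$
which decays faster than any power of $x$. Also $N(1-\E S_1')\leq NMb^{1-q}=o(x)$. So, with the required conditional probability, any $l$ consecutive ones among these $S_j'$ have sum within $\eta x/2$ of $l$.

The integral in \eqref{R2} is the work done in $[u,v]$ on jobs of duration at most $b$. It differs from $\sum_{T_j\in(u,v]}S_j'$ by at most $mb\leq\eta x/2$. Since $N-\eta x>m|\Delta|$, fewer than $N$ jobs start in $\Delta$ after $s$. Now \eqref{R2} follows.
\end{proof}

\subsection{Loss probability in the case $\rho<1$}

Let $k$ and $\delta$ be given by \eqref{k}, and put
$$\beta=p-1,\qquad \gamma=(q-1)^3/3,\qquad r_n=n^{-k\beta-\gamma},\qquad h(x)=\E(S-x)^+.$$
Note that $\gamma<\min\{1,\beta\}$, $1-1/q\leq\beta$ and $h(x)\leq Mx^{-\beta}$.

We begin with a rough bound for the queue. It must allow for integer $\lambda$, where $k-1$ long jobs make the system critical and the queue can grow by slow fluctuations.

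\begin{lem}\label{rough}
For fixed $\eta>0$ and all $t$, we have $\Prob\{Q(t)>\eta n\}\leq Cn^{1-1/q}r_n$.
\end{lem}

\begin{proof}
Put $k'=\lceil m-\lambda\rceil\geq1$ and $c_0=m-\lambda-k'+1>0$, and fix $\kappa\in(1,q)$. Suppose that $Q(t)>\eta n$. Let $u$ be the earliest time such that $Q>0$ on $[u,t]$, so that $Q(u)=1$. Let $x$ be the least of $n,2n,4n,\dots$ with $t-u\leq x$, and put $\Delta=[(t-x)^+,t]$. For large $n$, inequality \eqref{rise} has two consequences.

(a) If $x>n$ and $\Delta$ is $(x,c_0/8)$-regular, then $\Delta$ meets $k'$ jobs longer than $x/\log x$. Otherwise $0\leq Q(t)-Q(u)\leq-c_0x/2+c_0x/4$.

(b) If $\Delta$ is $(n,\eta/4)$-regular, then $\Delta$ meets $k$ jobs longer than $n/\log n$. Otherwise $\eta n-1\leq\eta n/2$, because $\lambda-m+k-1\leq0$.

Use (b) for $x=n$, both statements for $n<x\leq n^\kappa$, and (a) for $x>n^\kappa$. By Lemmas \ref{long} and \ref{reg}, a given value of $x$ contributes to $\Prob\{Q(t)>\eta n\}$ at most $C(\log x)^{kp}$ times
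$$x^{-k'\beta}(xn^{-p})^{k-k'}\quad(x\leq n^\kappa),\qquad x^{-k'\beta}\quad(x>n^\kappa).$$
The first expression is monotone in $x$. It equals $n^{-k\beta}$ at $x=n$ and is at most $n^{-k'\beta q}$ at $x=n^q$. Summing over $x$ and taking $\kappa$ close to $q$, we obtain the bound $O(n^{-\sigma'})$ for every fixed $\sigma'<\sigma=\min\{k\beta,k'\beta q\}$.

Since $(q-1)^3/q>\gamma$, it remains to check that
$$\sigma-k\beta+1-1/q\geq(q-1)^3/q.$$
This is clear if $\sigma=k\beta$. Otherwise $k'=k-1$ and $q<2$, so $\beta=q-1$. The left-hand side is then
$$\beta(k'\beta-1)+\frac{\beta}{1+\beta}\geq\beta(\beta-1)+\frac{\beta}{1+\beta}=\frac{\beta^3}{q}.\qedhere$$
\end{proof}

Long jobs do not start independently. The following inequality, in the spirit of Freedman's Poisson approximation \cite{Fr}, replaces independence.

\begin{lem}\label{pois}
Let $\chi_1,\dots,\chi_N$ be adapted indicators whose conditional expectations $\pi_j$, given the past, are at most a constant $\bar\pi$. Put $V=\sum\chi_j$ and $\Lambda=\sum\pi_j$. For $0\leq x\leq1$,
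$$(1-x)\frac{[(x-k\bar\pi)^+]^k}{k!}-\E(x-\Lambda)^+\leq\Prob\{V\geq k\}\leq\frac{(x+\bar\pi)^k}{k!}+\E(\Lambda-x)^+.$$
\end{lem}

\begin{proof}
Let $V_j$ and $\Lambda_j$ be the partial sums. Put $\phi_r(y)=y^r/r!$ for $r\geq1$, and $\phi_r=1$ for $r\leq0$. By convexity,
$$\pi\phi_{r-1}(y-\pi)+(1-\pi)\phi_r(y-\pi)\leq\phi_r(y),\qquad0\leq\pi\leq\min\{y,1\}.$$
Let $\nu$ be the first $j$ with $\Lambda_j>x$, or $N$ if there is none. Then $\phi_{k-V_j}(x+\bar\pi-\Lambda_j)$, stopped at $\nu$, is a nonnegative supermartingale. Hence $\Prob\{V_\nu\geq k\}\leq\phi_k(x+\bar\pi)$. Also $\Prob\{V>V_\nu\}\leq\E(\Lambda-\Lambda_\nu)\leq\E(\Lambda-x)^+$. This proves the upper bound.

For $y\leq1$ put $\psi_r(y)=(1-y)\phi_r((y-r\bar\pi)^+)$ if $r\geq1$, and $\psi_r=1$ if $r\leq0$. We claim that for every probability $\pi\leq\bar\pi$,
$$\pi\psi_{r-1}(y-\pi)+(1-\pi)\psi_r(y-\pi)\geq\psi_r(y).$$
Only the case $r\geq1$, $u=y-r\bar\pi>0$ needs checking. There $(1-\pi)(1-y+\pi)\geq1-y$, so the left-hand side is at least
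$$(1-y)\big[\pi\phi_{r-1}(u)+\phi_r((u-\pi)^+)\big]\geq(1-y)\phi_r(u).$$
Thus $\psi_{k-V_j}(x-\Lambda_j)$ is a submartingale. Its final value is at most $\one\{V\geq k\}+(x-\Lambda)^+$, which proves the lower bound.
\end{proof}

\begin{lem}\label{block}
Fix $\eta\in(0,1)$, and let $d$ be a fixed positive multiple of $n$. Let $V$ be the number of jobs in service throughout $[s,s+d]$, and put
$$x_\pm=(1\pm\eta)\lambda\,h\big((1\mp\eta)d\big).$$
Then $\Prob\{V\geq k\}\leq x_+^k/k!+O(r_n)$. If events $\Omega_s\in\mathcal F_0$ have probability $1-O(1/n)$, then
$$\liminf_{s\to\infty}\Prob\{V\geq k,\ \Omega_s\}\geq x_-^k/k!-O(r_n).$$
\end{lem}

\begin{proof}
Apply Lemma \ref{pois}, conditionally on $\mathcal F_0$, to the indicators
$$\chi_j=\one\{T_j\leq s,\ T_j+S_j>s+d\},\qquad j\leq X(0,s].$$
Here $\bar\pi=1-B(d)=O(n^{-p})$ and
$$\Lambda=\int_{z>0}Y(s-z,s]\dd B(d+z).$$
Since $x_\pm=O(n^{-\beta})$, the corrections involving $\bar\pi$ and the factor $1-x_-$ cost only $O(r_n)$. Define $\eta'$ by $2\eta'n=(1-\eta)\eta\lambda d$. By Lemma \ref{rough},
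\begin{equation}\label{Qex}
\E(Q(t)-\eta'n)^+\leq Cn^pr_n\qquad\text{for all }t.
\end{equation}

By \eqref{bal}, $Y(s-z,s]$ is at most
$$(1+\eta)\lambda(z+\eta d)+\big(X(s-z,s]-(1+\eta)\lambda z-\eta'n\big)^++\big(Q(s-z)-\eta'n\big)^+.$$
The first term integrates to at most $x_+$. So \eqref{arr1} and \eqref{Qex} give $\E(\Lambda-x_+)^+=O(r_n)$, and the upper bound follows.

For the lower bound we also need a rough estimate of the losses. Applying \eqref{bal} up to the last loss in $(v,v+w]$ gives
$$L(v,v+w]\leq(Q(v)-n/2)^++(X(v,v+w]-n/2)^+.$$
Cover $(s-z,s]$ by intervals of length $w=n/(8\lambda)$. Lemma \ref{rough} and \eqref{arr1} show that
\begin{equation}\label{Lex}
\E L(s-z,s]\leq C(z+n)n^\beta r_n.
\end{equation}
Let $\Omega_s'\in\mathcal F_0$ be the event that $X(s-z,s]\geq(1-\eta)\lambda z-\eta'n$ for all $z$. By \eqref{arr2} it has probability $1-O(1/n)$. On this event, for $z\leq s$, relation \eqref{bal} and $Y\geq0$ give
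$$Y(s-z,s]\geq(1-\eta)\lambda(z-\eta d)^+-(Q(s)-\eta'n)^+-L(s-z,s].$$
The integral of the first term over $0<z\leq s$ increases to $x_-$ as $s\to\infty$. Also $\int_{z>0}(z+n)\dd B(d+z)=O(n^{-\beta})$. Therefore \eqref{Qex} and \eqref{Lex} yield
$$\limsup_{s\to\infty}\E[(x_--\Lambda)^+;\,\Omega_s']=O(r_n).$$
Integrating the conditional lower bound of Lemma \ref{pois} over $\Omega_s\cap\Omega_s'$ completes the proof, since $x_-^k/n=O(r_n)$.
\end{proof}

We can now show that, to leading order, customers are lost at rate $\delta$ when $k$ of the current jobs have been in service for longer than $n/\delta$, and are not lost otherwise.

\begin{thm}\label{under}
Let $\rho<1$, let \eqref{mom} hold, and let $\Pi$ be given by \eqref{Pi}. For every $\eta\in(0,1)$ there is $C=C(m,\lambda,p,M,\eta)$ such that for all $n\geq1$
\begin{equation}\label{sandwich}
(1-\eta)\Pi\big((1+\eta)n\big)-Cr_n\leq\Pl(n)\leq(1+\eta)\Pi\big((1-\eta)n\big)+Cr_n.
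\end{equation}
In particular, for $p=2$ we have $\Pl(n)=\Pi(n)+o(n^{-k})$, uniformly in the distributions.
\end{thm}

\begin{proof}
It suffices to treat large $n$, and to prove \eqref{sandwich} for small fixed $\eta$ with $\eta$ replaced by a multiple of $\eta$ whose factor depends only on $k$. Put $w=\eta n/\delta$. We estimate $\E L(t,t+w]/(\lambda w)$ for all large $t$.

\emph{Upper bound.} Put $d=(1-5\eta)n/\delta$ and $s=t-d$, and let $V$ be as in Lemma \ref{block}. Let $\Gamma$ be the event that $[s,t+w]$ is $(n,\eta)$-regular and meets at most $k$ jobs longer than $n/\log n$. By Lemmas \ref{long} and \ref{reg}, its complement has probability $O(r_n)$. Since $L\leq X$, \eqref{arr1} shows that the complement contributes $O(nr_n)$ to $\E L(t,t+w]$.

Suppose that $\Gamma$ occurs and $Q(s)\leq\eta n$. Apply \eqref{rise} from the start of the current period with $Q>0$, or from $s$ if that is later. Throughout $[s,t+w]$ we obtain
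$$Q\leq\eta n+\delta(d+w)+2\eta n<n,$$
so there is no loss.

Now suppose that $\Gamma$ occurs and $Q(s)>\eta n$. There are at most $N$ arrivals and at most $N$ starts in $(s,t+w]$, for a deterministic $N=O(n)$. Let $\tau_i^*$ be the interarrival times following the first arrival after $s$, and let $S_i^*$ be the durations of the jobs started after $s$. Put
$$\Phi_A=\max_{l\leq N}\Big|\sum_{i\leq l}(1-\lambda\tau_i^*)\Big|,\qquad \Phi_B=\max_{l\leq N}\Big|\sum_{i\leq l}(S_i^*-1)\Big|.$$
Each of these is independent of $Q(s)$. Independent centered variables satisfy $\E|\sum\xi_i|^q\leq2\sum\E|\xi_i|^q$ for $1\leq q\leq2$ \cite{vBE}. With Doob's inequality this gives $\E(\Phi_A+\Phi_B)\leq Cn^{1/q}$.

Let $v$ be the last loss epoch in $(t,t+w]$, if there is one. For small $\eta$, \eqref{R1} gives $X(t,t+w]<n$, so $Q>0$ on $[t,v]$. During this interval at least $m-V$ servers work on jobs started after $s$. At most $m$ such jobs are in service at time $t$, each of duration at most $1+2\Phi_B$. Hence
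$$(m-V)(v-t)\leq Y(t,v]+2\Phi_B+m(1+2\Phi_B).$$
Also $X(t,v]\leq\lambda(v-t)+1+2\Phi_A$. Since $Q(v)=n$, and $V\leq k$ on $\Gamma$, we obtain
$$L(t,t+w]\leq X(t,v]-Y(t,v]\leq\delta w\,\one\{V\geq k\}+C(1+\Phi_A+\Phi_B).$$
Combining the cases,
$$\E L(t,t+w]\leq\delta w\,\Prob\{V\geq k\}+Cn^{1/q}\,\Prob\{Q(s)>\eta n\}+O(nr_n).$$
The middle term is $O(nr_n)$ by Lemma \ref{rough}. Lemma \ref{block} now gives the upper bound.

\emph{Lower bound.} This time put $s=t-(1+\eta)n/\delta$ and $d=(1+2\eta)n/\delta$, so that $s+d=t+w$. Let $\Omega_s$ be the event that
$$X(u,v]\geq\lambda(v-u)-\eta^2n\qquad\text{for all }s\leq u\leq v\leq s+d.$$
It has probability $1-O(1/n)$. Indeed, write $X(u,v]=X(s,v]-X(s,u]$. Bound the first term by the forward version of \eqref{arr2} with $\lambda_-$ close to $\lambda$, and the second by Lemma \ref{reg}.

Suppose that $\Omega_s$ occurs, $V\geq k$, and $[s,s+d]$ is $(n,\eta^2)$-regular. Then $J_n\geq k$ on this interval, and \eqref{bal} and \eqref{R2} give
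$$Q(v)-Q(u)+L(u,v]\geq\delta(v-u)-2\eta^2n.$$
The choice $(u,v)=(s,t)$ shows that there is a loss in $(s,t]$. Taking for $u$ the last such loss epoch and $v=t+w$ gives $L(t,t+w]\geq(1-2\eta)\delta w$. Therefore
$$\E L(t,t+w]\geq(1-2\eta)\delta w\big(\Prob\{V\geq k,\ \Omega_s\}-O(r_n)\big),$$
and Lemma \ref{block} gives the lower bound.

Finally, for $p=2$ and $\eta\leq1/2$ we have $h(x)\leq M/x$ and $|h((1\pm\eta)x)-h(x)|\leq4M\eta/x$. The last statement follows by letting $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{cor}\label{rv}
Let $\rho<1$ and $\E\tau^2<\infty$, and let $1-B$ be regularly varying with index $-\alpha<-1$. Then $\Pl(n)\sim\Pi(n)$ as $n\to\infty$, whether or not $\lambda$ is an integer.
\end{cor}

\begin{proof}
By Karamata's theorem, $\Pi$ is regularly varying with index $-k(\alpha-1)$. Choose $p\in(1,\alpha)$ so close to $\alpha$ that $k(p-1)+\gamma>k(\alpha-1)$. Then $r_n=o(\Pi(n))$. Divide \eqref{sandwich} by $\Pi(n)$, let $n\to\infty$, and then let $\eta\to0$.
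\end{proof}

\subsection{Loss probability in the case $\rho=1$}

From now on $p=2$. We first derive an identity that is valid at any load. It combines two known devices: test functions that include residual times \cite{BDM}, and quadratic test functions for loss rates \cite{AP}.

Let $R(t)$ be the sum of the residual durations of the jobs in service, and let $R_0(t)$ be the time to the next arrival. Put
$$Z=Q+R-\lambda R_0.$$
By \eqref{starts}, $\E R(t)\leq C\,\E[S(1+S)]$. Also $\E R_0(t)=\lambda\E\tau^2/2$. Thus $\E|Z(t)|$ is bounded in $t$.

Between events $Z$ has slope $\lambda-m+I$. At an arrival it jumps by $\xi_A=1-\lambda\tau$, where $\tau$ is the new interarrival time. If that customer is lost, this jump is preceded by a step $-1$ from the value $Z=n+R\geq n$. At a service start $Z$ jumps by $\xi_B=S-1$. Simultaneous events are handled one at a time, and a customer who finds a free server passes through the queue instantly. The jumps $\xi_A$ and $\xi_B$ are centered and independent of their epochs and starting positions.

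Let $f$ be convex and continuously differentiable, with $0\leq f'\leq1$. Put $g_A(z)=\E f(z+\xi_A)-f(z)\geq0$, and define $g_B$ likewise. Summing the changes of $f(Z)$ over $(0,t]$ gives
\begin{multline}\label{id}
\E\sum_{\text{losses}}[f(Z)-f(Z-1)]=\E\int_0^t(\lambda-m+I)f'(Z)\dd u\\
+\E\sum_{\text{arrivals}}g_A(Z)+\E\sum_{\text{starts}}g_B(Z)+e(t).
\end{multline}
Here $Z$ is evaluated just before the corresponding step, and $e(t)=\E f(Z(0))-\E f(Z(t))$ is bounded in $t$.

\begin{thm}\label{crit}
Let $\rho=1$ and let \eqref{mom} hold with $p=2$. Then, uniformly in the distributions,
$$\frac12\sum_\xi\E\min\{\xi^2,n\}-o(1)\leq n\Pl(n)\leq\frac12\sum_\xi\E\min\{\xi^2,2n|\xi|\}+o(1),$$
where the sums are over $\xi=\xi_A,\xi_B$.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1)$ and put $w=\sqrt n$. We first show that for $t\geq w$
\begin{equation}\label{idle}
\Prob\{Q(t)=0,\ R(t)>\eta n\}=O(n^{-3/2}).
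\end{equation}
On this event a job longer than $\eta n/m$ is in service at time $t$. By \eqref{starts}, the probability that such a job starts in $(t-w,t]$ is $O(w/n^2)$.

If the job started earlier and $[t-w,t]$ is $(w,1/2)$-regular, then $Y(t-w,t]\leq(m-1/2)w<n$. As $Q(t)=0$, there was no loss in $(t-w,t]$, and so $X(t-w,t]\leq(m-1/2)w$. This last event belongs to $\mathcal F_0$ and has probability $O(1/w)$ by \eqref{arr2}. Given $\mathcal F_0$, the long job is present with probability $O(1/n)$ by Lemma \ref{long}. Together with Lemma \ref{reg}, this proves \eqref{idle}.

For the upper bound, let $f'$ rise linearly from 0 to 1 on $[\eta n,n-1]$ and be constant on either side. Write $\ell=(1-\eta)n-1$. The left-hand side of \eqref{id} is $\E L(0,t]$. The integrand vanishes unless $Q=0$ and $R>\eta n$. Moreover,
$$f(z+\xi)-f(z)-\xi f'(z)\leq\min\Big\{\frac{\xi^2}{2\ell},|\xi|\Big\}\leq\frac{\min\{\xi^2,2n|\xi|\}}{2\ell}.$$
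The mean numbers of arrivals and starts are at most $\lambda t$. Hence
$$\Pl(n)\leq\frac1{2\ell}\sum_\xi\E\min\{\xi^2,2n|\xi|\}+O(n^{-3/2}).$$

For the lower bound, let $f'$ rise linearly from 0 to 1 on $[-2\eta n,(1+2\eta)n]$. The left-hand side of \eqref{id} is at most $\E L(0,t]$, and the integral is nonnegative. If $R\leq\eta n$ and $\lambda R_0\leq\eta n$ just before a jump $\xi$, then $Z\in[-\eta n,(1+\eta)n]$. The corresponding term $g_A$ or $g_B$ is then at least
$$\frac{\E\min\{\xi^2,\eta^2n^2\}}{2(1+4\eta)n}.$$

The remaining jumps occur at mean rate $O(1/n)$. For arrivals this follows from Lemma \ref{long}, since $R_0=0$ just before the jump. Each remaining start occurs during an earlier job longer than $\eta n/m$, or during an interarrival time longer than $\eta n/\lambda$. By \eqref{starts}, the mean number of these starts up to time $t$ is at most
$$C\lambda t\,\big(\E[1+S;\,S>\eta n/m]+\E[1+\tau;\,\tau>\eta n/\lambda]\big)=O(t/n).$$
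By \eqref{bal} and the upper bound, the total mean rate of starts is $\lambda-O(1/n)$. For large $n$ we conclude that
$$n\Pl(n)\geq\frac{1}{2(1+4\eta)}\sum_\xi\E\min\{\xi^2,n\}-O(1/n).$$
Since $\eta$ is arbitrary, both bounds follow.
\end{proof}

\begin{rem}
For $m=1$ and $\rho\leq1$, take $f'(z)=z/n$ on $[0,n]$ in \eqref{id}. The integrand is nonpositive, since $Z\leq0$ when the server is idle, and each loss contributes at least $1-1/(2n)$. Thus for every $n\geq1$,
$$\Pl(n)\leq\frac{\operatorname{Var}(\lambda\tau)+\operatorname{Var}S}{2n-1}.$$
\end{rem}

\subsection{Loss probability in the case $\rho>1$}

Here the losses in excess of $1-1/\rho$ come from interarrival times long enough to empty the buffer.

\begin{thm}\label{over}
Let $\rho>1$ and let \eqref{mom} hold with $p=2$. Then, uniformly in the distributions,
$$\Pl(n)=1-\frac1\rho+\E(m\tau-n)^++o(1/n).$$
\end{thm}

\begin{proof}
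With $f(z)=z$, identity \eqref{id} becomes
$$\E L(0,t]=(\lambda-m)t+\int_0^t\E I(u)\dd u+e(t).$$
Define $\tau_0,\tau_1,\dots$ by looking back from $t$, as in Lemma \ref{arr}. By \eqref{age}, it is enough to show that the upper and lower limits of $\E I(t)$ as $t\to\infty$ are $m\Prob\{\tau_0>n/m\}+o(1/n)$. Fix a small $\eta>0$ with $\lambda_-=(1+\eta)m<\lambda$.

Put $z=(1+4\eta)n/m$ and suppose that $\tau_0>z$. Given $\mathcal F_0$, with probability $1-o(1)$ the interval $[t-z,t]$ satisfies \eqref{R2} with $x=n$ and meets no job longer than $n/\log n$. The queue is then empty by time $t-2\eta n/m$, since otherwise more than $n$ jobs would have started without any arrival. The remaining jobs finish before $t$. Thus, for $t\geq z$,
\begin{equation}\label{o1}
\E I(t)\geq(1-o(1))\,m\,\Prob\{\tau_0>(1+4\eta)n/m\}.
\end{equation}

For the converse put $w=\sqrt n$. Apply Lemma \ref{reg}, with $\eta/2$ in place of $\eta$, to the intervals $[(t-x)^+,t]$ for $x=w$ and $x=n,2n,4n,\dots$. Outside an event of probability $O(n^{-2})$,
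\begin{equation}\label{Yup}
Y(t-w,t]\leq\lambda_-w,\qquad Y(t-z,t]\leq\lambda_-z+\eta n\quad(0\leq z\leq t).
\end{equation}
Assume \eqref{Yup} and $I(t)>0$, so that $Q(t)=0$. If no loss has occurred, then $X(0,t]\leq\lambda_-t+\eta n$. The probability of this tends to 0 as $t\to\infty$.

Otherwise let $u$ be the last loss epoch. Then $Y(u,t]-X(u,t]=n$, and \eqref{walk} gives $\lambda_-\tau_0+W\geq(1-\eta)n$. For large $n$ we also have $u<t-w$, so the event
$$\Gamma=\{X(t-w,t]\leq\lambda_-w\}$$
occurs. This event depends only on $\tau_0,\dots,\tau_r$, where $r=\lfloor\lambda_-w\rfloor$. It has probability $O(1/w)$, by \eqref{arr2} with a rate between $\lambda_-$ and $\lambda$.

We have $W\leq\lambda_-(\tau_1+\dots+\tau_r)+W'$, where $W'$ is the copy of $W$ built from $\tau_{r+1},\tau_{r+2},\dots$. If $\lambda_-\tau_0\leq(1-3\eta)n$, one of these two summands is at least $\eta n$. For the first, Chebyshev's inequality gives probability $O(r/n^2)$. For the second, independence gives $\Prob\{W'\geq\eta n,\ \Gamma\}=O(1/(nw))$. Therefore
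\begin{equation}\label{o2}
\limsup_{t\to\infty}\E I(t)\leq m\,\Prob\{\lambda_-\tau_0>(1-3\eta)n\}+O(n^{-3/2}).
\end{equation}
The density of $\tau_0$ at $x$ is at most $\lambda M/x^2$. So the probabilities in \eqref{o1} and \eqref{o2} differ from $\Prob\{\tau_0>n/m\}$ by at most $C'\eta/n$, with $C'$ independent of $\eta$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof.
\end{proof}

\section{Bounds for the loss probability under moment and metric constraints}\label{sec4}

All distributions in the definition of $\overline P(n)$ satisfy \eqref{mom} with $p=2$ and the same $M$. We may therefore optimize inside the approximations of Section \ref{sec3}. This leads to the main theorem.

\begin{thm}\label{main}
Fix $m\geq1$, $\lambda>0$ and the classes $\mathcal G(F_A,\epsilon_A)$ and $\mathcal G(F_B,\epsilon_B)$. Let $\fv_A$ and $\fv_B$ be given by \eqref{v}.

If $\rho<1$, then, with $k$ and $\delta$ given by \eqref{k},
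$$\lim_{n\to\infty}n^k\,\overline P(n)=\frac{\delta}{\lambda\,k!}\left(\frac{\lambda\delta\,\fv_B}{4}\right)^k.$$

If $\rho=1$, then
$$\lim_{n\to\infty}n\overline P(n)=\frac{c_A^2+c_B^2}{2},\qquad\lim_{n\to\infty}n\underline P(n)=\frac{c_A^2+c_B^2-\fv_A-\fv_B}{2}.$$

If $\rho>1$, then
$$\lim_{n\to\infty}n\left[\overline P(n)-1+\frac1\rho\right]=\frac{\fv_A}{4\rho^2}.$$
\end{thm}

\begin{proof}
For $\rho<1$, use Theorem \ref{under} and \eqref{ball1} with $x=n/\delta$. For $\rho>1$, use Theorem \ref{over}, the identity $\E(m\tau-n)^+=\rho^{-1}\E(\lambda\tau-\rho n)^+$, and \eqref{ball1} with $x=\rho n$.

For $\rho=1$, the upper bound of Theorem \ref{crit} is at most $(c_A^2+c_B^2)/2+o(1)$. For the pair $F_A,F_B$, the lower bound converges to the same value. The limit of $n\underline P(n)$ follows by taking infima in Theorem \ref{crit} and using \eqref{ball2}.
\end{proof}

\begin{rem}
By \eqref{v}, $\fv>0$ whenever $c^2>0$ and $\epsilon>0$. For $\rho<1$ and $\fv_B>0$, the bound is attained asymptotically by the service time distribution \eqref{Gz} with $z=2n/\delta$, whatever the admissible arrival distribution. For $\rho>1$ and $\fv_A>0$, it is attained when $\lambda\tau$ has the distribution \eqref{Gz} with $z=2\rho n$. No fixed pair of distributions attains these orders, as the theorem with $\epsilon_A=\epsilon_B=0$ shows. The theorem concerns fixed loads, and does not describe the transition in which $\rho\to1$ as $n\to\infty$.
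\end{rem}

\section{Continuity of the loss probability in the $M/M/m/n$ system}\label{sec5}

Let both reference distributions be $F(x)=1-\mathrm e^{-x}$, let both radii be $\epsilon$, and put $\ell=\log(1/\epsilon)$. As $\epsilon\to0$, twice the bracket in \eqref{v} equals
$$\epsilon\big[y^2+(\ell-y)^2\big]+O(\epsilon\ell)$$
uniformly for $0\leq y\leq\ell$. By convexity the minimum lies in this interval when $\epsilon$ is small. Hence $\fv(F,\epsilon)\sim\epsilon\ell^2/2$, and Theorem \ref{main} gives the following statement.

\begin{prop}
For these classes, with $m$ and $\lambda$ fixed, the following relations hold as $\epsilon\to0$:
\begin{align*}
\lim_{n\to\infty}n^k\,\overline P(n)&\sim\frac{\delta}{\lambda\,k!}\left(\frac{\lambda\delta\,\epsilon\log^2(1/\epsilon)}{8}\right)^k&&(\rho<1),\\
\lim_{n\to\infty}n\big[\overline P(n)-\underline P(n)\big]&\sim\frac{\epsilon\log^2(1/\epsilon)}{2}&&(\rho=1),\\
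\lim_{n\to\infty}n\big[\overline P(n)-1+1/\rho\big]&\sim\frac{\epsilon\log^2(1/\epsilon)}{8\rho^2}&&(\rho>1).
\end{align*}
\end{prop}

At critical load the $M/M/m/n$ loss probability is asymptotic to $1/n$. For small $\epsilon$ and large $n$ it therefore approximates every system of the class with small relative error. For $\rho<1$ it has order $\rho^n$, whereas the worst case has order $n^{-k}$ for every $\epsilon>0$.

\begin{thebibliography}{99}
\bibitem{Fr} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product, \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
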